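# Exact Minimax Regret of Welfare Maximization under VC-Entropy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much regret is unavoidable when a binary treatment rule is learned from a class of given complexity. Let $H$ be a concave bound on the VC entropy of the class, and let $\sigma^2$ bound the second moment of the doubly robust score. We show that the minimax regret is
$$\frac{\sigma}{\sqrt{32\,n\log 2}}\int_0^\infty H(u)\,u^{-3/2}\,du .$$
This formula is exact for the worst class obeying the bound, as the sample size $n$ and then the scale of $H$ grow, given bounded third moments and negligible nuisance error. Empirical welfare maximization attains it, and no rule does better, even by leaving the class. For classes of VC dimension $d$, we bound regret by $3\sigma\sqrt{d/n}$ plus nuisance error, for every $n$ and with only two moments. We also place the asymptotic minimax constant for large $d$ between 1.08 and 1.50, where the previous range was 0.17 to 58. The proofs rest on a new inequality for Rademacher averages and a multiscale construction of hard policy classes.

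## 1 Introduction

A decision-maker who learns a treatment rule from data must choose how flexible the rule may be, and would like to know what flexibility costs. Since Manski (2004), this cost has been measured by expected regret. Over a class of VC dimension $d$, Empirical Welfare Maximization (EWM) has regret of order $\sqrt{d/n}$, and no rule has a smaller order (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The order alone does not say how many observations are needed, or whether EWM wastes most of them. Ponomarev and Shi (2026) make the constants explicit. In units of $\sigma\sqrt{d/n}$, where $\sigma^2$ is the second moment of the welfare score, their upper bound is 58 and their lower bound is 0.16. Read as required sample sizes, the two differ by a factor above 100,000.

In this paper, we replace the rate with an exact formula. We measure complexity by the VC entropy of Vapnik and Chervonenkis (1971), which is the expected logarithm of the number of assignments that a class can make to $k$ random individuals. Given a concave bound $H$ on this entropy, define
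$$\mathcal J(H)=\frac{1}{\sqrt{32\log 2}}\int_0^\infty H(u)\,u^{-3/2}\,du. \tag{1}$$

We obtain three results.

First, over a class with finite VC dimension, the regret of EWM is at most $\sigma\mathcal J(H)/\sqrt n$, plus an explicit lower-order term and the error from estimating nuisance functions. If $H$ bounds the entropy of every sample, twice the leading term plus the nuisance error is a valid bound for every $n$, with only two moments.

Second, the leading term is exactly minimax. For every shape of $H$, as its scale grows, there are classes obeying the bound on which no rule has asymptotically smaller regret. EWM is therefore optimal in the constant as well as the rate. Hold-out selection attains the same bound for $K$ classes at once when $\log K$ is small relative to their complexity.

Third, we consider the case where only the VC dimension is known. For large $d$, the asymptotic minimax constant lies between $\sqrt{32/27}\approx1.089$ and $\sqrt{2/\log2}\,\log(1+\sqrt2)\approx1.497$, and EWM attains the upper value or better. We do not determine this constant exactly.

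This work adds to two literatures. In treatment choice, Stoye (2009) and Hirano and Porter (2009) obtain exact minimax rules when the assignment is unrestricted. Work on restricted classes, including the model selection results of Mbakop and Tabord-Meehan (2021), gives rates. In learning theory, Dudley (1978) and Haussler (1995) lead to VC bounds with no logarithmic factor but with large constants. Bounds with small constants, such as those of Baraud (2016) and Portier (2026), keep a logarithm. Mathiasen, Qian, and Zhivotovskiy (2026) settle the dependence on the best achievable classification error up to universal constants. Kontorovich and Pinelis (2019) find the exact constant, 0.17, for a single shattered set. Our main result is closer in form to the theorem of Pinsker (1980), with an entropy bound in place of a smoothness bound. Section 3.4 describes the sources of our methods.

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

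## 2 Setup

We observe an i.i.d. sample $W_1,\dots,W_n$ from a distribution $P$. Each observation includes covariates $X\in\mathcal X$, a treatment $D$, and an outcome $Y$. A policy is a map $\pi:\mathcal X\to\{0,1\}$, and its welfare gain is
$$V(\pi)=\mathbb E_P[\pi(X)\Gamma],$$
where $\Gamma=\Gamma(W)$ is a score whose conditional mean given $X$ is the conditional average treatment effect. The doubly robust scores of Athey and Wager (2021) have this form under unconfoundedness and in certain instrumental variable models. Given a policy class $\Pi$, the expected regret of a data-dependent rule $\hat\pi$ is
$$R_P(\hat\pi)=\sup_{\pi\in\Pi}V(\pi)-\mathbb E_P[V(\hat\pi)].$$

**Assumption 2.1.** *The class $\Pi$ is countable, and $\sigma^2=\mathbb E_P[\Gamma^2]\in(0,\infty)$.*

Countability serves only to ensure measurability. Let $\tilde V(\pi)=n^{-1}\sum_i\pi(X_i)\Gamma_i$, and let $\hat V$ be its feasible version with estimated scores. The EWM rule $\hat\pi^{EWM}$ is any maximizer of $\hat V$ over $\Pi$. Estimation of the scores enters our results only through
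$$\Delta_n=\mathbb E_P\Big[\sup_{\pi\in\Pi}|\hat V(\pi)-\tilde V(\pi)|\Big].$$
This quantity is zero if the scores are known. For a fixed VC class and cross-fitted scores, it is $o(n^{-1/2})$ under overlap, bounded conditional variances, and the usual consistency and product-rate conditions; see Lemma A.9 of Ponomarev and Shi (2026).

Let $N_\Pi(x_1,\dots,x_k)$ be the number of distinct vectors $(\pi(x_1),\dots,\pi(x_k))$ with $\pi\in\Pi$. Let
$$Q_P(A)=\mathbb E_P[\Gamma^2\mathbf 1(X\in A)]/\sigma^2$$
be the covariate distribution weighted by the squared score. All logarithms are natural.

**Definition 2.1 (Entropy Profiles).** *A profile is a concave, nondecreasing function $H:[0,\infty)\to[0,\infty)$ with $H(u)\leqslant u\log2$.*

1. *It bounds the growth function of $\Pi$ if $\log N_\Pi(x_1,\dots,x_k)\leqslant H(k)$ for all $k$ and all $x_1,\dots,x_k$.*
2. *It bounds the VC entropy of $\Pi$ at $P$ if $\mathbb E\log N_\Pi(\tilde X_1,\dots,\tilde X_k)\leqslant H(k)$ for all $k$, where the $\tilde X_i$ are i.i.d. from $Q_P$.*

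The first property implies the second. The following examples show what (1) gives.

**Example 1 (Finite Classes).** If $|\Pi|=N$, then $H(u)=\min(u\log 2,\log N)$ bounds the growth function, and $\mathcal J(H)=\sqrt{(\log N)/2}$. ■

**Example 2 (Group-Specific Rules).** Suppose the population is divided into groups with $Q_P$-probabilities $w_j$, and one of $N_j$ rules is chosen separately in group $j$. Then $H(u)=\sum_j\min(w_ju\log2,\log N_j)$ bounds the VC entropy, and $\mathcal J(H)=\sum_j\sqrt{w_j(\log N_j)/2}$. ■

**Example 3 (VC Classes).** Let $h(p)=-p\log p-(1-p)\log(1-p)$. If $VC(\Pi)\leqslant d$, Sauer's lemma shows that
$$H^{VC}_d(u)=u\,h\big(\min(1/2,\,d/u)\big)$$
bounds the growth function. Its derivative is $\log 2$ for $u<2d$ and $-\log(1-d/u)$ for $u>2d$, so it is a profile. Integration by parts gives $\int_0^\infty H^{VC}_d(u)u^{-3/2}du=8\log(1+\sqrt2)\sqrt d$. Hence
$$\mathcal J(H_d^{VC})=C_0\sqrt d,\qquad C_0=\sqrt{2/\log2}\,\log(1+\sqrt2)=1.4971\ldots$$
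This case covers linear threshold rules and decision trees. ■

## 3 Main Results

### 3.1 Upper Bounds

Our starting point is an inequality that controls a Rademacher average by counting patterns on random subsets of the coordinates. For $T\subseteq\{-1,1\}^n$ and $S\subseteq\{1,\dots,n\}$, let $T_S$ be the set of restrictions to $S$ of the vectors in $T$.

**Theorem 1 (Entropy Inequality).** *Let $T\subseteq\{-1,1\}^n$ be nonempty, let $a\in\mathbb R^n$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent Rademacher variables. For $u>0$, let the random set $S(u)$ contain each $i$ independently with probability $\min(1,ua_i^2)$. Then*
$$\mathbb E\Big[\max_{t\in T}\sum_{i=1}^na_i\varepsilon_it_i\Big]\leqslant\frac1{\sqrt{8\log2}}\int_0^\infty\mathbb E\big[\log|T_{S(u)}|\big]\,u^{-3/2}\,du. \tag{2}$$

Bounding $\log|T_S|$ by $\min(|S|\log 2,\log|T|)$ recovers the inequality of Massart (2000) for sign vectors, with its constant. Bounding it by Sauer's lemma gives a VC inequality with no logarithmic factor.

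The proof reveals the coordinates of the maximizer in random order. A coordinate of the maximizer can be correlated with its own sign $\varepsilon_i$ only if that coordinate remains uncertain for a long time, or if the revealed coordinates become informative about $\varepsilon_i$. The chain rule charges both events to the same entropy budget.

**Theorem 2 (Regret Upper Bounds).** *Let Assumption 2.1 hold.*

1. *If a profile $H$ bounds the growth function of $\Pi$, then for every $n$,*
$$R_P(\hat\pi^{EWM})\leqslant\frac{2\sigma\mathcal J(H)}{\sqrt n}+2\Delta_n. \tag{3}$$
*In particular, $R_P(\hat\pi^{EWM})\leqslant3\sigma\sqrt{d/n}+2\Delta_n$ if $VC(\Pi)\leqslant d$.*

2. *Suppose that a profile $H$ bounds the VC entropy of $\Pi$ at $P$, and that $VC(\Pi)\leqslant d$ with $1\leqslant d\leqslant n$. Then for every $M\geqslant\sigma$,*
$$R_P(\hat\pi^{EWM})\leqslant\frac{\sigma\mathcal J(H)}{\sqrt n}+CM\Big(\frac{d\log(en/d)}{n}\Big)^{2/3}+3\sigma_M\sqrt{\frac dn}+2\Delta_n, \tag{4}$$
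*where $\sigma_M^2=\mathbb E_P[\Gamma^2\mathbf 1(|\Gamma|>M)]$ and $C$ is a universal constant.*

If $\Gamma^2$ is uniformly integrable over the model and $M$ grows slowly, the two middle terms in (4) are $o(\sqrt{d/n})$ as $n/d\to\infty$. The leading constant for VC classes is then at most $C_0$, even when the class grows with the sample.

### 3.2 Lower Bounds

To state the minimax results, we let the decision-maker observe the pairs $(X_i,\Gamma_i)$ and normalize their scale. Fix $B\geqslant1$. Let $\mathbf P$ be the set of distributions of $(X,\Gamma)$ with $0<\mathbb E[\Gamma^2]\leqslant1$ and $\mathbb E[|\Gamma|^3]\leqslant B$. Let $\mathbf P(\Pi,H)$ be the subset at which $H$ bounds the VC entropy of $\Pi$. Define
$$\mathcal R^*(H)=\sup_\Pi\,\liminf_{n\to\infty}\,\sqrt n\,\inf_{\hat\pi}\sup_{P\in\mathbf P(\Pi,H)}R_P(\hat\pi),$$
$$\mathcal R^{EWM}(H)=\sup_\Pi\,\limsup_{n\to\infty}\,\sqrt n\sup_{P\in\mathbf P(\Pi,H)}R_P(\hat\pi^{EWM}).$$

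The outer suprema range over countable classes of finite VC dimension, on any covariate space, for which $\mathbf P(\Pi,H)$ is nonempty. The infimum ranges over all rules, including those that randomize or assign treatment in a way that $\Pi$ does not allow. Thus $\mathcal R^*(H)$ is a lower limit on every asymptotic guarantee that depends on the class only through $H$.

**Theorem 3 (Exact Minimax Regret).** *For every profile $H$,*
$$\mathcal R^*(H)\leqslant\mathcal R^{EWM}(H)\leqslant\mathcal J(H).$$
*Let $\psi$ be any profile with $0<\mathcal J(\psi)<\infty$, and let $H_d(u)=d\,\psi(u/d)$, so that $\mathcal J(H_d)=\sqrt d\,\mathcal J(\psi)$. Then*
$$\lim_{d\to\infty}\frac{\mathcal R^*(H_d)}{\mathcal J(H_d)}=\lim_{d\to\infty}\frac{\mathcal R^{EWM}(H_d)}{\mathcal J(H_d)}=1.$$

Both the constant in (1) and the weight $u^{-3/2}$ given to each scale are therefore exact. The least favorable distributions can be realized as randomized experiments with propensity score $1/2$ and binary outcomes. They require neither heavy tails nor weak overlap.

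Taking $\psi=H_1^{VC}$ shows that $C_0$ is the exact constant among problems whose VC entropy obeys Sauer's bound. The classes used to prove this may have VC dimension above $d$, so a restriction on the dimension itself calls for a different construction. Define $\mathcal R^*_d$ and $\mathcal R^{EWM}_d$ as above, with the outer suprema over classes with $VC(\Pi)\leqslant d$ and the inner suprema over all of $\mathbf P$.

**Theorem 4 (VC Dimension).** *For every $d\geqslant1$, $\mathcal R_d^*\leqslant\mathcal R^{EWM}_d\leqslant C_0\sqrt d$. Moreover,*
$$\liminf_{d\to\infty}\frac{\mathcal R_d^*}{\sqrt d}\geqslant\sqrt{\frac{32}{27}}=1.0886\ldots$$

For large $d$, the worst-case constant of EWM is thus within 38 percent of the best possible one. The classical lower bounds place small treatment effects on a single shattered set (Devroye and Lugosi, 1995; Kitagawa and Tetenov, 2018). Theorem 4 shows that this case is more than six times easier than the worst one. Our hard classes settle the assignment in many stages. At each stage, the best choice is hidden among exponentially many alternatives, and the losses from the stages add up.

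### 3.3 Adaptation

Consider $K$ classes $\Pi_1,\dots,\Pi_K$ with union $\Pi$. The Adaptive Welfare Maximization (AWM) rule of Ponomarev and Shi (2026) computes an EWM policy $\hat\pi_k$ in each class from $n_1$ observations. It then selects the policy with the highest estimated welfare on the other $n_2=n-n_1$ observations. Let $\Delta'_n$ be the expected maximum, over these $K$ policies, of the absolute difference between the feasible and oracle hold-out estimates.

**Corollary 1 (Oracle Inequality).** *Let Assumption 2.1 hold. Let $b_k$ be either bound of Theorem 2, applied to $\Pi_k$ with $n_1$ observations. Then*
$$R_P(\hat\pi^{AWM})\leqslant\min_{k\leqslant K}\Big\{\sup_\Pi V-\sup_{\Pi_k}V+b_k\Big\}+\sigma\sqrt{\frac{2\log K}{n_2}}+2\Delta_n'.$$

Suppose that the classes have finite VC dimension, the nuisance errors are uniformly $o(n^{-1/2})$, and $n_2/n\to\delta\in(0,1)$. Uniformly over those $P\in\mathbf P(\Pi_k,H_k)$ at which $\Pi_k$ attains the best welfare in $\Pi$, the corollary gives
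$$\sqrt n\,R_P(\hat\pi^{AWM})\leqslant\frac{\mathcal J(H_k)}{\sqrt{1-\delta}}+\sqrt{\frac{2\log K}{\delta}}+o(1).$$
If $\log K=o(\min_k\mathcal J(H_k)^2)$, then $\delta$ can tend to zero slowly enough that the right side is $(1+o(1))\mathcal J(H_k)$ for all $k$ at once. AWM then attains the bound of Theorem 3 without knowing which class is best.

### 3.4 Discussion

With the same two moments of the score, Corollary 1 replaces the constant 58 of Ponomarev and Shi (2026) by 3, and their factor $\sqrt K$ by $\sqrt{2\log K}$. The second change needs only the standard finite-class inequality. The first changes when the bound is useful. An elementary argument bounds oracle regret by $\sigma\sqrt{2d\log(en/d)/n}$. A constant of 58 improves on this only when $n/d>e^{1681}$, whereas a constant of 3 does so when $n/d\geqslant34$.

Several earlier ideas enter our proofs. Haussler, Kearns, and Schapire (1994) use Sauer's lemma to bound the information in randomly queried labels. Russo and Zou (2016) bound selection bias by mutual information, and Asadi, Abbe, and Verdú (2018) apply such bounds across scales. Liu (2025) and Zadik (2026) relate Gaussian suprema, up to constants, to integrals of information-theoretic quantities. Csikós and Mustafa (2022) obtain VC bounds without logarithms by repeated subsampling. Our coordinate-by-coordinate use of the chain rule follows arguments that compare a noisy channel with an erasure channel (Körner and Marton, 1977; Samorodnitsky, 2016). The hard classes are binary versions of the hierarchical energy model of Derrida (1985), and the task of detecting a signal on one path of a tree is studied by Arias-Castro, Candès, Helgason, and Zeitouni (2008). To our knowledge, inequality (2), the exact minimax formula, and the VC-dimension bound for the hard classes are new.

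We close with two remarks.

**Remark 1 (Classification and Finite Populations).** If $\Gamma\in\{-1,1\}$ is a label, regret equals excess classification risk. The lower bounds use only such scores, so Theorems 3 and 4 also hold for agnostic classification.

Next, suppose that fair coins assign treatment in a fixed population of size $n$. Then $2(2D_i-1)Y_i$ equals $Y_i(1)-Y_i(0)+\varepsilon_ia_i$, where $a_i=Y_i(1)+Y_i(0)$ and $\varepsilon_i=2D_i-1$. Theorem 1 applies directly, without symmetrization. If $VC(\Pi)\leqslant d$, the regret of EWM in that population is at most $C_0(d\sum_ia_i^2)^{1/2}/n$ for every $n$. ■

**Remark 2 (The Sense of Optimality).** Theorem 3 concerns the worst class with a given profile, and a particular class can be easier. The class of all assignments on $d$ cells has asymptotic constant 0.17 in the classification model (Kontorovich and Pinelis, 2019). Closing the gap in Theorem 4 requires either harder classes or a consequence of finite VC dimension that goes beyond Sauer's bound on the entropy. ■

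## 4 Conclusion

Under a concave bound on VC entropy, the asymptotic minimax regret of policy learning for the worst class is an explicit integral, and EWM attains it as complexity grows. Hold-out selection preserves this guarantee when the candidate classes are not too numerous. Under a bound on VC dimension alone, the minimax constant for large $d$ lies between 1.08 and 1.50. Its exact value remains open.

## A Appendix

### A.1 Known Results

We write $P_n$ for the empirical measure, $\mathrm{Ent}$ for Shannon entropy, and $I$ for mutual information. The letter $C$ denotes a universal constant that may change between occurrences. We use two elementary inequalities: for $m\in[-1,1]$,
$$(1-m^2)\log2\;\leqslant\;h\Big(\frac{1+m}2\Big)\;\leqslant\;\log2-\frac{m^2}2. \tag{A.1}$$

**Lemma A.1 (Standard Bounds).**

1. *(Symmetrization) For a countable class of integrable functions, $\mathbb E\sup_f(P_n-P)f\leqslant2\,\mathbb E\sup_fn^{-1}\sum_i\varepsilon_if(W_i)$.*
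2. *(Sauer, 1972) If $VC(\Pi)\leqslant d$, then $N_\Pi(x_1,\dots,x_k)\leqslant\sum_{j\leqslant d}\binom kj$. This sum is at most $e^{kh(d/k)}$ when $k\geqslant2d$.*
3. *(Haussler, 1995) If $VC(\Pi)\leqslant d$ with $d\geqslant1$, then for any probability measure and any $\delta\in(0,1]$, $\Pi$ contains a $\delta$-net in $L^2$ of size at most $e(d+1)(2e/\delta^2)^d\leqslant(2e/\delta)^{2d}$.*
4. *(Chernozhukov, Chetverikov, and Kato, 2014, Corollary 5.1) Let $\mathcal F$ be countable and uniformly bounded by $M$. Suppose that, under every finitely supported probability measure, its $L^2$ covering number at radius $\eta M$ is at most $(A/\eta)^v$ for all $\eta\in(0,1]$, where $A\geqslant e$ and $v\geqslant1$. If $\sup_fPf^2\leqslant\delta^2M^2$ with $\delta\in(0,1]$, then*
$$\mathbb E\sup_f|(P_n-P)f|\leqslant CM\Big(\delta\sqrt{\frac{v\log(A/\delta)}n}+\frac{v\log(A/\delta)}n\Big).$$

### A.2 Proof of Theorem 1

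We first treat a single coordinate.

**Lemma A.2 (One Coordinate).** *Let $\varepsilon$ and $\tau$ be $\{-1,1\}$-valued with $\mathbb E[\varepsilon]=0$, and let $a>0$. Let $(\mathcal F_u)_{u>0}$ be an increasing family of finite $\sigma$-fields that is trivial for small $u$ and changes finitely many times. Then*
$$\sqrt{8\log2}\;a\,\mathbb E[\varepsilon\tau]\leqslant\int_0^\infty\Big\{I(\varepsilon;\mathcal F_u)+\min(1,ua^2)\,\mathrm{Ent}(\tau\mid\mathcal F_u)\Big\}u^{-3/2}\,du.$$

*Proof.* Let $\mathcal G_u=\mathcal F_u$ for $u<a^{-2}$, and let $\mathcal G_u$ be generated by $\mathcal F_u$ and $\tau$ for $u\geqslant a^{-2}$. In the second range,
$$I(\varepsilon;\mathcal G_u)\leqslant I(\varepsilon;\mathcal F_u)+\mathrm{Ent}(\tau\mid\mathcal F_u)\qquad\text{and}\qquad\mathrm{Ent}(\tau\mid\mathcal G_u)=0.$$
In both ranges, the expression in braces is therefore at least $I(\varepsilon;\mathcal G_u)+ua^2\,\mathrm{Ent}(\tau\mid\mathcal G_u)$. By (A.1), it is at least
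$$\tfrac12\,\mathbb E\big[\mathbb E[\varepsilon\mid\mathcal G_u]^2\big]+ua^2\log2\cdot\mathbb E[\mathrm{Var}(\tau\mid\mathcal G_u)]. \tag{A.2}$$

Let $0<u_1<\dots<u_r$ be the times at which $\mathcal G_u$ changes. Let $\alpha_l$ and $\beta_l$ be the second moments of the increments at time $u_l$ of the martingales $\mathbb E[\varepsilon\mid\mathcal G_u]$ and $\mathbb E[\tau\mid\mathcal G_u]$. The first martingale starts at zero, and the second ends at $\tau$. By orthogonality of increments, except at the times $u_l$, (A.2) equals
$$\tfrac12\sum_{l:\,u_l<u}\alpha_l+ua^2\log2\sum_{l:\,u_l>u}\beta_l.$$
Orthogonality and the Cauchy–Schwarz inequality also give $\mathbb E[\varepsilon\tau]\leqslant\sum_l\sqrt{\alpha_l\beta_l}$. Integrating the last display against $u^{-3/2}$ yields
$$\sum_l\Big(\frac{\alpha_l}{\sqrt{u_l}}+2a^2\log2\cdot\beta_l\sqrt{u_l}\Big)\geqslant\sqrt{8\log2}\;a\sum_l\sqrt{\alpha_l\beta_l},$$
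by the inequality of arithmetic and geometric means. ■

*Proof of Theorem 1.* By symmetry, and after dropping coordinates with $a_i=0$, we may assume that all $a_i>0$. Let $t=t(\varepsilon)\in T$ attain the maximum. Let $U_1,\dots,U_n$ be independent uniform variables on $(0,1)$, independent of $\varepsilon$. Realize $S(u)$ as $\{i:U_i\leqslant ua_i^2\}$, and put $S_i(u)=S(u)\cap\{i+1,\dots,n\}$.

Entropies and informations below are computed with $U$ fixed, and $\mathbb E_U$ averages over $U$. Define
$$A_i(u)=\mathbb E_U\,\mathrm{Ent}\big(t_{S_i(u)}\mid\varepsilon_1,\dots,\varepsilon_i\big),\qquad i=0,\dots,n.$$
Then $A_n(u)=0$ and $A_0(u)\leqslant\mathbb E\log|T_{S(u)}|$.

Write $\varepsilon_{<i}=(\varepsilon_1,\dots,\varepsilon_{i-1})$. The set $S_{i-1}(u)$ adds $i$ to $S_i(u)$ with probability $\min(1,ua_i^2)$, independently of $S_i(u)$. The chain rule therefore gives
$$A_{i-1}(u)-A_i(u)=\mathbb E_U\Big[I\big(\varepsilon_i;t_{S_i(u)}\mid\varepsilon_{<i}\big)+\min(1,ua_i^2)\,\mathrm{Ent}\big(t_i\mid t_{S_i(u)},\varepsilon_{<i}\big)\Big].$$

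Condition on $U$ and $\varepsilon_{<i}$. Apply Lemma A.2 to $(\varepsilon_i,t_i)$, with $\mathcal F_u$ generated by $t_{S_i(u)}$, and then average. This gives
$$\sqrt{8\log2}\;a_i\,\mathbb E[\varepsilon_it_i]\leqslant\int_0^\infty\big(A_{i-1}(u)-A_i(u)\big)u^{-3/2}\,du.$$
The sum over $i$ telescopes to the claimed bound. ■

### A.3 Proofs of Theorem 2 and Corollary 1

Write $Z_n(\Gamma)=\mathbb E\sup_{\pi\in\Pi}(P_n-P)(\pi\Gamma)$. For each fixed $\pi\in\Pi$,
$$V(\pi)-V(\hat\pi^{EWM})\leqslant(\tilde V-V)(\hat\pi^{EWM})-(\tilde V-V)(\pi)+2\sup_\Pi|\hat V-\tilde V|.$$
The second term on the right has mean zero, so
$$R_P(\hat\pi^{EWM})\leqslant Z_n(\Gamma)+2\Delta_n. \tag{A.3}$$

*Proof of Theorem 2, part 1.* Condition on the data. Apply Theorem 1 with $a_i=\Gamma_i/(\sigma\sqrt n)$ and $T=\{(2\pi(X_i)-1)_{i\leqslant n}:\pi\in\Pi\}$. Averaging also over the data, $\mathbb E|S(u)|\leqslant u$. Since $H$ is concave and nondecreasing,
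$$\mathbb E\log|T_{S(u)}|\leqslant\mathbb E\,H(|S(u)|)\leqslant H(u).$$
Passing from $2\pi-1$ to $\pi$ halves the expected supremum. Hence
$$\mathbb E\sup_{\pi\in\Pi}\frac1n\sum_i\varepsilon_i\Gamma_i\pi(X_i)\leqslant\frac{\sigma\mathcal J(H)}{\sqrt n}.$$
Symmetrization gives
$$Z_n(\Gamma)\leqslant2\sigma\mathcal J(H)/\sqrt n. \tag{A.4}$$
Combine this with (A.3). For VC classes, use Example 3 and $2C_0<3$. ■

*Proof of Theorem 2, part 2.* Put $\kappa=d\log(en/d)/n\leqslant1$ and $\Gamma'=\Gamma\mathbf 1(|\Gamma|\leqslant M)$.

*Truncation.* Inequality (A.4) holds for any square-integrable multiplier. Applying it to $\Gamma-\Gamma'$ gives
$$Z_n(\Gamma)\leqslant Z_n(\Gamma')+3\sigma_M\sqrt{d/n}.$$

*Discretization.* Let $\delta=\sqrt{d/n}$. By Lemma A.1(3), $\Pi$ contains a $\delta$-net $\Pi_0$ in $L^2(P)$ with $\log|\Pi_0|\leqslant Cn\kappa$. The functions $\Gamma'(\pi-\pi')$, for $\pi,\pi'\in\Pi$ with $\|\pi-\pi'\|_{L^2(P)}\leqslant\delta$, satisfy Lemma A.1(4) with $A=4e$ and $v=4d$. Therefore
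$$Z_n(\Gamma')\leqslant\mathbb E\max_{\pi\in\Pi_0}(P_n-P)(\pi\Gamma')+CM\kappa.$$

*Comparison.* We use Lindeberg's method with a smoothed maximum, as in Chatterjee (2005). Let the $\tilde X_i$ be i.i.d. from $Q_P$, independent of the data and the signs. Define vectors indexed by $\Pi_0$:
$$\xi_i=\big(\pi(X_i)\Gamma_i'-\mathbb E[\pi(X)\Gamma']\big)_\pi,\qquad\zeta_i=\big(\sigma\varepsilon_i\pi(\tilde X_i)\big)_\pi.$$
Both have mean zero and entries bounded by $2M$. With $y=(\pi(X))_\pi$, the second-moment matrix of $\zeta_i$ is $\mathbb E[\Gamma^2yy^\top]$. It dominates that of $\xi_i$ in the positive semidefinite order.

For $\beta>0$, the function $F(z)=\beta^{-1}\log\sum_\pi e^{\beta z_\pi}$ is convex and satisfies $0\leqslant F(z)-\max_\pi z_\pi\leqslant\beta^{-1}\log|\Pi_0|$. Its third derivative in a direction $w$ is $\beta^2$ times a third central moment of the entries of $w$. That derivative is therefore at most $8\beta^2\|w\|_\infty^3$ in absolute value.

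Replace $\xi_i/n$ by $\zeta_i/n$ one index at a time, and expand $F$ to second order. The first-order terms have mean zero. By convexity, the expected second-order term for $\xi_i$ is at most that for $\zeta_i$. It follows that
$$\mathbb E\max_\pi\frac1n\sum_i\xi_{i,\pi}\leqslant\mathbb E\max_\pi\frac1n\sum_i\zeta_{i,\pi}+\frac{Cn\kappa}\beta+\frac{C\beta^2M^3}{n^2}.$$
With $\beta=n\kappa^{1/3}/M$, the last two terms sum to at most $CM\kappa^{2/3}$.

*The leading term.* Apply Theorem 1 conditionally on the $\tilde X_i$, with $a_i=n^{-1/2}$. The set $S(u)$ is independent of the $\tilde X_i$, and $\mathbb E|S(u)|\leqslant u$. The VC-entropy bound and concavity give $\mathbb E\log|T_{S(u)}|\leqslant H(u)$. Hence
$$\mathbb E\max_\pi\frac1n\sum_i\zeta_{i,\pi}\leqslant\frac{\sigma\mathcal J(H)}{\sqrt n}.$$
Collecting terms in (A.3), and using $\kappa\leqslant\kappa^{2/3}$, proves (4). ■

*Proof of Corollary 1.* Conditionally on the first sample, AWM is EWM over the finite class $\{\hat\pi_1,\dots,\hat\pi_K\}$ with $n_2$ observations. By (3) and Example 1,
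$$\mathbb E\big[\max_kV(\hat\pi_k)\big]-\mathbb E[V(\hat\pi^{AWM})]\leqslant\sigma\sqrt{2\log K/n_2}+2\Delta_n'.$$
Also, $\mathbb E[V(\hat\pi_k)]\geqslant\sup_{\Pi_k}V-b_k$ for each $k$. ■

### A.4 Proofs of Theorems 3 and 4

The upper bounds follow from (4) with $M=n^{1/9}$, because $\sigma_M^2\leqslant B/M$ on $\mathbf P$ and $\Delta_n=0$. Both lower bounds use the following construction.

Fix $L$ and positive numbers $r_j$ and $v_j$, for $j=1,\dots,L$. For each large integer $d$, let $\mathcal X$ be a set of $d^2$ points with the uniform distribution $Q$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. Consider a rooted tree of depth $L$ in which every node at depth $j-1$ has $\lfloor e^{r_jd}\rfloor$ children. Let $\Omega$ be the set of leaves, and let $\omega_j$ be the node at depth $j$ on the path to $\omega\in\Omega$.

A *tree design* assigns a function $g_\nu:\mathcal X\to[-1,1]$ to each non-root node $\nu$ and a policy $\pi_\omega$ to each leaf. We require that, as $d\to\infty$,
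$$\langle g_\nu,g_{\nu'}\rangle=v_j\mathbf 1(\nu=\nu')+o(1),\qquad\langle\pi_\omega,g_{\omega_j}\rangle=v_j+o(1), \tag{A.5}$$
uniformly over $j$, nodes $\nu$ at depth $j$, non-root nodes $\nu'$, and leaves $\omega$.

We will generate designs at random, independently across the points of $\mathcal X$, so that the expected inner products satisfy (A.5). There are $e^{O(d)}$ inner products. By Hoeffding's inequality, each differs from its mean by more than $d^{-1/4}$ with probability at most $2e^{-d^{3/2}/2}$. Thus (A.5) holds with probability tending to one.

**Lemma A.3 (Regret on a Tree Design).** *For a tree design, let $\Pi=\{\pi_\omega:\omega\in\Omega\}$. Let $\mathbf P_0$ consist of the distributions with $X\sim Q$ and $\Gamma\in\{-1,1\}$. Then*
$$\liminf_{d\to\infty}\,\liminf_{n\to\infty}\,\sqrt{\frac nd}\,\inf_{\hat\pi}\sup_{P\in\mathbf P_0}R_P(\hat\pi)\geqslant\sum_{j=1}^L\sqrt{2r_jv_j}.$$

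*Proof.* Fix $\alpha\in(0,1)$. Set $\lambda_j=\sqrt{2\alpha r_jd/v_j}$ and $\bar r_j=r_1+\dots+r_j$, with $\bar r_0=0$. Define
$$f_\omega=\sum_{j=1}^L\lambda_jg_{\omega_j}.$$
If the paths to $\omega$ and $\omega'$ share exactly $j$ non-root nodes, (A.5) gives
$$\langle f_\omega,f_{\omega'}\rangle=2\alpha\bar r_jd+o(d). \tag{A.6}$$
It also gives
$$\langle\pi_\omega,f_\omega\rangle=\sqrt{\alpha d}\sum_j\sqrt{2r_jv_j}+o(\sqrt d). \tag{A.7}$$

*Step 1: Reduction to a Gaussian experiment.* Fix $d$ and let $n$ be large. Under $P_\omega\in\mathbf P_0$, let $\mathbb E[\Gamma\mid X]=f_\omega(X)/\sqrt n$, so that $V(\pi)=\langle\pi,f_\omega\rangle/\sqrt n$. Under $P_0$, let $\mathbb E[\Gamma\mid X]=0$. The likelihood ratio of the sample is
$$\ell_{n,\omega}=\prod_{i=1}^n\Big(1+\frac{\Gamma_if_\omega(X_i)}{\sqrt n}\Big).$$
Every rule takes values in $[0,1]$, so $\|\hat\pi\|\leqslant1$. Therefore
$$\frac1{|\Omega|}\sum_\omega\mathbb E_\omega\langle\hat\pi,f_\omega\rangle\leqslant\mathbb E_0\Big\|\frac1{|\Omega|}\sum_\omega\ell_{n,\omega}f_\omega\Big\|. \tag{A.8}$$

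Let $Z$ be a standard Gaussian vector in $L^2(Q)$, and put $\ell_\omega(z)=\exp(\langle f_\omega,z\rangle-\|f_\omega\|^2/2)$. By a Taylor expansion and the central limit theorem, $(\ell_{n,\omega})_\omega$ converges in distribution under $P_0$ to $(\ell_\omega(Z))_\omega$. Moreover, $\mathbb E_0[\ell_{n,\omega}^2]\leqslant e^{\|f_\omega\|^2}$, which gives uniform integrability. Hence the right side of (A.8) converges to
$$\mathbb E\big\|\mathbb E[f_\omega\mid G]\big\|,$$
where $\omega$ is now uniform on $\Omega$, independent of $Z$, and $G=f_\omega+Z$. We show that this limit is $o(\sqrt d)$.

*Step 2: The first branch cannot be learned.* Put $\eta=(1-\alpha)r_1/4$ and $\Lambda=|\Omega|^{-1}\sum_{\omega'}\ell_{\omega'}(G)$. Since $\Lambda$ is the density of the law of $G$ with respect to that of $Z$, evaluated at $G$,
$$\mathbb P(\Lambda\leqslant e^{-\eta d})\leqslant e^{-\eta d}.$$

Condition on $\omega$. For $j\geqslant1$, let $\Lambda_j$ be the part of $\Lambda$ contributed by leaves whose paths share exactly $j$ non-root nodes with that of $\omega$. These leaves form a fraction at most $e^{-\bar r_jd+o(d)}$ of $\Omega$. Write $q_j=\sum_{i\leqslant j}\lambda_ig_{\omega_i}$. For each such leaf $\omega'$, (A.5) gives
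$$\log\ell_{\omega'}(G)=\alpha\bar r_jd+o(d)+\langle q_j,Z\rangle+\Big[\langle f_{\omega'}-q_j,Z\rangle-\tfrac12\|f_{\omega'}-q_j\|^2\Big].$$
The exponential of the bracket has mean one. Thus
$$\mathbb E\big[\Lambda_je^{-\langle q_j,Z\rangle}\big]\leqslant e^{-(1-\alpha)\bar r_jd+o(d)}\leqslant e^{-4\eta d+o(d)}.$$
The variable $\langle q_j,Z\rangle$ is centered with variance $O(d)$. By Markov's inequality, $\Lambda_j\leqslant e^{-2\eta d}$ with probability tending to one.

The posterior mass of the leaves below $\omega_1$ is $p=\sum_{j\geqslant1}\Lambda_j/\Lambda\leqslant1$. The two bounds above show that $\mathbb E[p]\to0$.

*Step 3: Conclusion.* By iterated expectations and (A.6),
$$\mathbb E\big\|\mathbb E[f_\omega\mid G]\big\|^2=\mathbb E\big\langle f_\omega,\mathbb E[f_\omega\mid G]\big\rangle\leqslant o(d)+O(d)\,\mathbb E[p]=o(d).$$
Maximal regret is at least the average regret over $\omega$. By (A.7) and (A.8), the left side of the lemma is at least $\sqrt\alpha\sum_j\sqrt{2r_jv_j}$. Let $\alpha\uparrow1$. ■

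Since $\Gamma^2=1$ on $\mathbf P_0$, we have $\mathbf P_0\subseteq\mathbf P$ and $Q_P=Q$. To realize these distributions as experiments, let $Y(1)=\Gamma/2$ and $Y(0)=-\Gamma/2$, and let $D$ be an independent fair coin. The doubly robust score is then $2(2D-1)Y=\Gamma$, and $D$ adds no information to $(X,\Gamma)$.

#### A.4.1 Proof of Theorem 3

Interpolate $\psi$ linearly on a finite grid that starts at zero, and extend the result as a constant beyond the last grid point. Because $\psi$ is a profile, the resulting function satisfies $\bar\psi\leqslant\psi$ and has the form
$$\bar\psi(u)=\log2\sum_{j=1}^Lw_j\min(u,u_j),\qquad0<u_1<\dots<u_L,\quad w_j>0,\quad\sum_jw_j\leqslant1.$$
Along nested grids whose union is dense in $[0,\infty)$, $\mathcal J(\bar\psi)\uparrow\mathcal J(\psi)$ by monotone convergence. It therefore suffices to prove the lower bound with $\mathcal J(\bar\psi)$ in place of $\mathcal J(\psi)$.

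Set $r_j=w_ju_j\log2$ and $v_j=w_j/4$. Choose disjoint groups $\mathcal X_j\subseteq\mathcal X$ of sizes $\lfloor w_jd^2\rfloor$. For each node $\nu$ at depth $j$ and each $x\in\mathcal X_j$, draw an independent fair bit $b_\nu(x)$. Define
$$g_\nu(x)=\big(b_\nu(x)-\tfrac12\big)\mathbf 1(x\in\mathcal X_j),\qquad\pi_\omega(x)=\sum_jb_{\omega_j}(x)\mathbf 1(x\in\mathcal X_j).$$
The expected inner products satisfy (A.5), so some realization is a tree design.

It remains to check the entropy bound. Given $k$, let $j$ be the number of indices $i$ with $u_i\leqslant k/d$. The values of $\pi_\omega$ on a sample of size $k$ are determined by the node $\omega_j$ (the root if $j=0$) and by its values at the sample points in $\bigcup_{i>j}\mathcal X_i$. Hence
$$\mathbb E\log N_\Pi(\tilde X_1,\dots,\tilde X_k)\leqslant d\sum_{i\leqslant j}r_i+k\log2\sum_{i>j}w_i=d\,\bar\psi(k/d)\leqslant H_d(k).$$
Thus $\mathbf P_0\subseteq\mathbf P(\Pi,H_d)$. Lemma A.3 now gives
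$$\liminf_{d\to\infty}\frac{\mathcal R^*(H_d)}{\sqrt d}\geqslant\sum_jw_j\sqrt{\frac{u_j\log2}2}=\mathcal J(\bar\psi).\qquad■$$

#### A.4.2 Proof of Theorem 4

Fix $\theta\in(0,1)$ and $L$. Put $a=-\log(1-2\theta/3)$, fix $r\in(0,a)$, and let $r_j=r$ for all $j$.

Independently for each $x\in\mathcal X$, assign values $m_\nu(x)\in\{0,\frac13,1\}$ to the nodes. The root has value $\frac13$, which we read as "undecided." A node with value 0 or 1 passes that value to all its children. The children of an undecided node independently take the values $0$, $1$, and $\frac13$ with probabilities $2\theta/3$, $\theta/3$, and $1-\theta$. Define
$$g_\nu=m_\nu-m_{\mathrm{parent}(\nu)},\qquad\pi_\omega=\mathbf 1(m_\omega=1).$$

Given all values outside the subtree rooted at $\nu$, $g_\nu(x)$ has mean zero. Of two distinct nodes, at least one lies outside the subtree of the other, so their increments are uncorrelated. Along a path, the increment is nonzero only at the stage where $x$ is decided. A direct calculation then gives
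$$\mathbb E[g_{\omega_j}(x)^2]=\mathbb E[\pi_\omega(x)g_{\omega_j}(x)]=\tfrac29\,\theta(1-\theta)^{j-1}=:v_j.$$
Hence (A.5) holds with probability tending to one.

**Lemma A.4 (VC Dimension of the Construction).** *With probability tending to one as $d\to\infty$, the class $\Pi=\{\pi_\omega:\omega\in\Omega\}$ shatters no set of $d$ points.*

*Proof.* Choose $\gamma\in(0,1/2)$ so small that $c=a(1-2\gamma)-h(\gamma)-r>0$. Let $s=\lceil(\log d)^2\rceil$.

*Step 1: A property of all nodes.* Fix a non-leaf node $\nu$ and a set $A\subseteq\mathcal X$ with $(1-\gamma)d\leqslant|A|\leqslant d$. Condition on $\nu$ being undecided throughout $A$. A union bound over the possible zero sets shows that a given child has at most $\gamma d$ zeros on $A$ with probability at most $e^{dh(\gamma)-a(1-2\gamma)d}$.

The children are conditionally independent, and there are at most $e^{rd}$ of them. The probability that $s$ or more have at most $\gamma d$ zeros on $A$ is therefore at most $e^{-cds}$. There are only $e^{O(d\log d)}$ pairs $(\nu,A)$. So, with probability tending to one, every such pair in which $\nu$ is undecided on $A$ has fewer than $s$ such children. We work on this event, and take $d$ so large that $Ls^L\leqslant\gamma d$.

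*Step 2: A missing assignment.* Fix $S\subseteq\mathcal X$ with $|S|=d$. Call a node *open* if it has no ones and at most $\gamma d$ zeros on $S$. Call a child of an open node *marked* if it has at most $\gamma d$ zeros on $S$.

The root is open. Since decided values are inherited, every other open node is marked. An open node is undecided on at least $(1-\gamma)d$ points of $S$, so by Step 1 it has fewer than $s$ marked children. There are thus at most $Ls^L\leqslant\gamma d$ marked nodes.

For each marked node that has a one on $S$, choose a point of $S$ at which its value is one. Let $S_0$ be the set of chosen points, so that $|S_0|\leqslant\gamma d$. We claim that no policy equals zero on $S_0$ and one on $S\setminus S_0$.

Consider a leaf $\omega$. If it is open, then $\pi_\omega$ vanishes on $S$, while $S\setminus S_0$ is nonempty. Otherwise, let $\nu$ be the first node on the path to $\omega$ that is not open. There are two cases.

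- If $\nu$ has more than $\gamma d$ zeros on $S$, one of them lies outside $S_0$, and $\pi_\omega$ equals zero there.
- If not, $\nu$ is marked and has a one on $S$. Then $\pi_\omega$ equals one at a point of $S_0$.

The assignment is missing in every case, so $S$ is not shattered. ■

For all large $d$, some realization therefore satisfies both (A.5) and $VC(\Pi)\leqslant d$. By Lemma A.3,
$$\liminf_{d\to\infty}\frac{\mathcal R^*_d}{\sqrt d}\geqslant\sqrt{\frac{4r\theta}9}\,\sum_{j=1}^L(1-\theta)^{(j-1)/2}.$$
Letting $r\uparrow a$ and $L\to\infty$ turns the right side into
$$\frac{\sqrt{4a\theta/9}}{1-\sqrt{1-\theta}}.$$
As $\theta\downarrow0$, we have $a\sim2\theta/3$ and $1-\sqrt{1-\theta}\sim\theta/2$, so this expression tends to $\sqrt{32/27}$. ■
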